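\documentclass[12pt,reqno]{amsart}
\usepackage{fullpage}
\usepackage{amssymb}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cW}{\mathcal{W}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\cond}{cond}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\pa}{pa}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\title{On the Stiffness Needed for Conditional Dependence Along a Trek}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Lyapunov equation, partial correlation, trek, condition number, stiffness, ruler sequence}

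\begin{document}

\begin{abstract}
In a Gaussian Lyapunov model, the endpoints of a trek can be dependent given all variables between them. Lumpp and Drton find such distributions near a singular limit with perfectly correlated variables. We show that singular correlation matrices can be avoided, and we determine the cost. Suppose that the trek has $p$ nodes, that its endpoints have partial correlation at least a fixed $\rho\in(0,1)$, and that the correlation matrix of its non-sink variables has condition number at most a fixed $\kappa>1$. Then the least possible ratio of the fastest to the slowest relaxation rate grows polynomially in $p$. The excess of the exponent over $2$ lies between two absolute multiples of $\log\frac{\sqrt\kappa+1}{\sqrt\kappa-1}$. Thus the exponent $2$ is optimal, but no finite $\kappa$ attains it. The upper bound comes from time scales arranged in a ruler sequence.
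\end{abstract}

\maketitle

\section{Introduction}

Let $X\sim\mathcal N(0,\Sigma)$ be a Gaussian vector in $\R^p$, $p\ge3$, whose covariance matrix solves the continuous Lyapunov equation
\begin{equation}\label{eq:lyap}
M\Sigma+\Sigma M^T+2I_p=0
\end{equation}
for a stable matrix $M$. In a graphical Lyapunov model \citep{varando}, $M$ is \emph{supported} on a directed graph, meaning that $M_{ij}=0$ unless $i=j$ or $j\to i$ is an edge. We consider a trek $1\leftarrow\cdots\rightarrow p$. It consists of two directed paths, called branches, that leave a common source and are otherwise disjoint. One branch may be empty, in which case the trek is a directed path.

\citet[Prop.~4.5]{boege} proved that every trek supports a matrix $M$ for which $X_1$ and $X_p$ are dependent given $X_2,\dots,X_{p-1}$. They pass to other conditioning sets through a limit with perfect correlation. \citet{lumpp} reproved the proposition by means of a convergence theorem for conditional covariances at singular limits. In their construction most nodes of a long trek follow their parents at a rate $m\to\infty$. The limiting partial correlation of the endpoints is bounded away from zero uniformly in $p$. However, the time scales of $M$ separate without bound, and the correlation matrix becomes singular. We ask how much of this degeneracy is necessary.

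\medskip
\textbf{Notation.}
Write $R$ for the correlation matrix of $X$, and $\rho_{1p\mid S}$ for the partial correlation of $X_1$ and $X_p$ given $X_S$, where $S\subseteq\{2,\dots,p-1\}$. The eigenvalues of a stable matrix supported on a trek are its diagonal entries, which we write as $M_{jj}=-1/\tau_j$ with time constants $\tau_j>0$. We measure the two kinds of degeneracy by
\[
m(M)=\frac{\max_j\tau_j}{\min_j\tau_j}
\qquad\text{and}\qquad
\kappa(M)=\cond(R_{U,U}),
\]
where $U$ is the set of nodes that are not sinks and $\cond$ is the ratio of the extreme eigenvalues. Thus $U$ consists of the interior nodes, together with the source if the trek is a directed path. We call $m(M)$ the \emph{stiffness} of $M$. For $\kappa>1$, put
\[
\theta(\kappa)=\log\frac{\sqrt\kappa+1}{\sqrt\kappa-1}.
\]
The symbol $\|\cdot\|$ denotes the spectral norm of a matrix or the $L^2(\R)$ norm of a function. The letters $c,C$ denote positive constants, which are absolute unless a dependence is indicated.

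Our main result identifies the stiffness that is needed when $\kappa(M)$ stays bounded.

\begin{theorem}\label{thm:main}
There are absolute constants $c_1,c_2>0$ such that the following holds for all $\kappa>1$, all $\rho\in(0,1)$, and every trek on $p\ge3$ nodes.
\begin{itemize}
\item[(i)] If a stable matrix $M$ supported on the trek satisfies $\kappa(M)\le\kappa$ and $|\rho_{1p\mid S}|\ge\rho$ for some $S$, then
\[
m(M)\ge c(\kappa,\rho)\,p^{2+c_1\theta(\kappa)}.
\]
\item[(ii)] The trek supports a stable matrix $M$ with $\kappa(M)\le\kappa$ and $\cond(R)\le C(\kappa,\rho)$, with $\rho_{1p\mid S}\ge\rho$ for all $S$, and with
\[
m(M)\le C(\kappa,\rho)\,p^{2+c_2\theta(\kappa)}.
\]
\end{itemize}
\end{theorem}

Part (ii) strengthens the proposition of \citet{boege}. A single distribution works for all conditioning sets, the dependence can be as strong as desired, and the correlation matrix is well conditioned uniformly in $p$. Part (i) shows how far this improvement can go. Stiffness $p^{2+\delta}$ suffices, up to a constant factor, for every $\delta>0$ if $\kappa$ is large enough. Stiffness $O(p^2)$ does not suffice for any fixed $\kappa$.

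\begin{remark}
As $\kappa\to\infty$ we have $\theta(\kappa)\sim2/\sqrt\kappa$. Hence, for small $\delta$, the least condition number that permits the exponent $2+\delta$ is of order $\delta^{-2}$. At the other extreme, $\kappa=1+\varepsilon$ with $\varepsilon$ small makes the non-sink variables almost uncorrelated, and the optimal exponent is of order $\log(1/\varepsilon)$. We do not determine the best constants $c_1$ and $c_2$.
\end{remark}

\begin{remark}
The quantities $m(M)$, $\kappa(M)$ and $|\rho_{1p\mid S}|$ are invariant under rescaling of the coordinates. The theorem therefore remains true if $2I_p$ in \eqref{eq:lyap} is replaced by any positive diagonal matrix. It makes no claim about $\cond(\Sigma)$, which depends on the units of the variables.
\end{remark}

Section~\ref{sec:example} illustrates the mechanism and rewrites the model as a cascade of filters. Section~\ref{sec:lower} proves part (i), in a form that is explicit in $\kappa$ and $\rho$. Section~\ref{sec:ruler} gives the construction for part (ii). Three longer arguments are placed in the appendix.

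\section{Motivating example}\label{sec:example}

A fast variable can pass on a slow signal while being almost uncorrelated with it, because a slow descendant averages the fast noise away. This effect is known for short biochemical cascades; see \citet{fan} and the references there.

\begin{example}\label{ex:three}
On the path $1\to2\to3$, compare
\[
M'=\begin{pmatrix}-1&0&0\\ m&-m&0\\ 0&1&-1\end{pmatrix}
\qquad\text{and}\qquad
M=\begin{pmatrix}-1&0&0\\ 1&-m&0\\ 0&m&-1\end{pmatrix}.
\]
The middle node of $M'$ is of the kind used by \citet{lumpp}, and it becomes a copy of $X_1$ as $m\to\infty$. For $M$, equation \eqref{eq:lyap} gives $\Sigma_{11}=1$, $\Sigma_{33}=1+m\Sigma_{23}$, and
\[
\Sigma_{12}=\frac1{m+1},\quad
\Sigma_{22}=\frac{m+2}{m(m+1)},\quad
\Sigma_{13}=\frac{m}{2(m+1)},\quad
\Sigma_{23}=\frac{3m+4}{2(m+1)^2}.
\]
Hence $R_{12},R_{23}\to0$ and $R_{13}\to1/\sqrt{10}$. The limit of $R$ is invertible, so $\rho_{13\mid2}\to1/\sqrt{10}$ by ordinary continuity.
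\end{example}

Our construction repeats this step. It inserts a faster node into every edge, then a still faster node into every new edge, and so on. Each round doubles the length. We will see that any speed-up factor $q>4$ per round keeps the correlation matrix well conditioned.

Both proofs use the standard description of a cascade as a series of low-pass filters; see, e.g., \citet{deronde}. The matrix $\Sigma$ is the stationary covariance of $dX=MX\,dt+\sqrt2\,dW$. If an edge weight vanishes, the trek splits into two independent parts and $\rho_{1p\mid S}=0$ for all $S$. Otherwise we can multiply the coordinates by non-zero constants to obtain a stationary process $Y$ with
\begin{equation}\label{eq:sde}
\tau_j\,dY_j=(Y_{\pa(j)}-Y_j)\,dt+\sqrt{2\nu_j}\,dW_j,\qquad \nu_j>0.
\end{equation}
Here $\pa(j)$ is the parent of $j$, the parent term is absent at the source, and the $W_j$ are independent Brownian motions. Conversely, all positive values of $\tau_j$ and $\nu_j$ occur, as one sees by setting $X_j=\tau_jY_j/\sqrt{\nu_j}$. We write $v_j=\Var(Y_j)$.

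Number the nodes of one branch consecutively, starting at the source. Let the $T_j$ be independent exponential variables with means $\tau_j$, independent of $Y$. For $k\le j$, let $T_{kj}=T_k+\dots+T_j$, with density $f_{kj}$ and variance $\sigma_{kj}^2=\tau_k^2+\dots+\tau_j^2$. Solving \eqref{eq:sde} gives $Y_j(t)=\sum_{k\le j}\sqrt{2\nu_k}\int f_{kj}(t-u)\,dW_k(u)$. Thus, for real coefficients $g_j$ on the branch,
\begin{equation}\label{eq:var}
\Var\Big(\sum_jg_jY_j\Big)=\sum_k2\nu_k\|\varphi_k\|^2,
\qquad\text{where }\varphi_k=\sum_{j\ge k}g_jf_{kj}.
\end{equation}
We will use the bounds
\begin{equation}\label{eq:dens}
\sup f_{kj}\le\frac1{\max_{k\le l\le j}\tau_l},
\qquad
\max\Big\{\frac1{8\,\E T_{kj}},\ \frac9{64\,\sigma_{kj}}\Big\}\le\|f_{kj}\|^2\le\frac1{2\tau_j}.
\end{equation}
The upper bounds hold because convolution with a probability density increases neither norm. The lower bounds follow from the Cauchy--Schwarz inequality, since $f_{kj}$ has mass at least $1/2$ on $[0,2\E T_{kj}]$ and mass at least $3/4$ within $2\sigma_{kj}$ of its mean.

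\section{Proof of the lower bound}\label{sec:lower}

Throughout this section, assume that $\kappa(M)\le\kappa$ and $|\rho_{1p\mid S}|\ge\rho>0$. Relabel a longest branch as $0\to1\to\dots\to n+1$, so that $p\le3(n+1)$ and none of the nodes $0,\dots,n$ is a sink. Put
\[
N=\nu_0+\dots+\nu_n,\qquad x_j=\tau_0+\dots+\tau_j,\qquad L=x_n.
\]
The first lemma says that the branch cannot add much more noise than the source emits. Its proof uses diagonal weights in the manner of \citet{combes}.

\begin{lemma}\label{lem:noise}
We have $N\le4\nu_0/\rho^2$.
\end{lemma}

\begin{proof}
Let $D=\diag(d_j)$, where $d_j=\nu_0+\dots+\nu_j$ on the chosen branch and $d_j=\nu_0$ at all other nodes. Define $A(\omega)$ by $(Ay)_j=(1+\mathrm i\omega\tau_j)y_j-y_{\pa(j)}$, and put $\Theta=A^*\diag(1/\nu_j)A$. The spectral representation of \eqref{eq:sde} is $\Sigma_Y=\frac1\pi\int_\R\Theta(\omega)^{-1}d\omega$, where $\Sigma_Y$ is the covariance matrix of $Y$.

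For a complex vector $y$, consider
\[
\operatorname{Re}(y^*D\Theta y)=\sum_j\nu_j^{-1}\operatorname{Re}\big[(Ay)_j\overline{(ADy)_j}\big].
\]
The source contributes at least $|y_0|^2$, and the other branch contributes non-negative terms. For $1\le j\le n+1$, write $a=(1+\mathrm i\omega\tau_j)y_j$ and $b=y_{j-1}$. Node $j$ contributes
\[
\frac{d_j+d_{j-1}}{2\nu_j}|a-b|^2+\frac{|a|^2-|b|^2}2\ \ge\ \frac{|y_j|^2-|y_{j-1}|^2}2.
\]
These terms telescope, so $D\Theta+\Theta D\succeq0$.

The property $DG+GD\succeq0$ of a positive definite matrix $G$ is preserved by inversion, by integration, and by passing to principal submatrices of $G$ and $D$. It therefore holds for the precision matrix $P$ of the variables indexed by $S$ and the two endpoints $i,j$. The corresponding $2\times2$ minor gives $(d_i+d_j)^2P_{ij}^2\le4d_id_jP_{ii}P_{jj}$. The endpoints carry the weights $\nu_0$ and $d_{n+1}\ge N$, so $\rho^2\le4\nu_0/N$.
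\end{proof}

From now on only the nodes $0,\dots,n$ are used. Let $\tau_{\min}$ and $\tau_{\max}$ be their extreme time constants, and let $\lambda\le1\le\Lambda$ be the extreme eigenvalues of their correlation matrix. Then $\Lambda/\lambda\le\kappa$ and
\begin{equation}\label{eq:riesz}
\lambda\sum_jg_j^2v_j\le\Var\Big(\sum_jg_jY_j\Big)\le\Lambda\sum_jg_j^2v_j.
\end{equation}
We sort the nodes by time scale, setting $t_l=2^{-l}L$ and $Q_l=\{j:t_{l+1}<\tau_j\le t_l\}$ for $l\ge0$. Finally, let $K=120\kappa$.

\begin{lemma}\label{lem:scales}
The following bounds hold for every $l\ge0$.
\begin{itemize}
\item[(a)] $\sum_{j\in Q_l}\tau_jv_j\le30N/\lambda$ and $\sum_{j=0}^n1/v_j\le4\Lambda L/\nu_0$.
\item[(b)] $L\le480\,\kappa\,\tau_{\max}N/\nu_0$.
\item[(c)] For $g_0,\dots,g_n\ge0$, let $G_j(h)$ be the sum of the $g_i$ with $0\le x_i-x_j\le h$. Then
\[
\sum_{j\in Q_l}\tau_jv_j\int_{K\tau_j}^\infty G_j(h)^2\,\frac{dh}{h^2}\le1080\,\kappa\sum_ig_i^2v_i.
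\]
\end{itemize}
\end{lemma}

\begin{proof}
Put $\Delta_{kj}=\|f_{kj}(\cdot+\tau_j)-f_{kj}\|^2$ for $k\le j$, and $\Delta_{kj}=0$ otherwise. The conditional expectation of $Y_j(\tau_j)-Y_j(0)$ given $Y(0)$ is a linear combination of $Y_0(0),\dots,Y_j(0)$ in which $Y_j(0)$ has coefficient $e^{-1}-1$. Since $(1-e^{-1})^2>1/3$, the first inequality in \eqref{eq:riesz} gives
\begin{equation}\label{eq:incr}
\frac{\lambda v_j}3\le\E\big(Y_j(\tau_j)-Y_j(0)\big)^2=\sum_k2\nu_k\Delta_{kj}.
\end{equation}
By Plancherel's theorem,
\[
\Delta_{kj}\le\frac1{2\pi}\int_\R\min\{\omega^2\tau_j^2,4\}\,\Pi_{kj}(\omega)\,d\omega,
\qquad\Pi_{kj}(\omega)=\prod_{i=k}^j\frac1{1+\omega^2\tau_i^2}.
\]
For $j\in Q_l$ the minimum is at most $5\omega^2\tau_j^2/(1+\omega^2t_{l+1}^2)$. Moreover, the non-negative terms $\omega^2\tau_j^2\Pi_{kj}=\Pi_{k,j-1}-\Pi_{kj}$, $j\ge k$, have sum at most one. Hence
\begin{equation}\label{eq:diss}
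\sum_{j\in Q_l}\tau_j\Delta_{kj}\le\frac{5t_l}{2\pi}\int_\R\frac{d\omega}{1+\omega^2t_{l+1}^2}=5.
\end{equation}

(a) The first bound follows from \eqref{eq:incr} and \eqref{eq:diss}. For the second, take $g_j=1/v_j$ and $\Gamma=\sum_jg_j$. By Markov's inequality $\int_0^{2L}\varphi_0\ge\Gamma/2$, so $\|\varphi_0\|^2\ge\Gamma^2/(8L)$. Now \eqref{eq:var} and \eqref{eq:riesz} give $\nu_0\Gamma^2/(4L)\le\Lambda\Gamma$.

(b) The numbers $t_l$ with $Q_l\ne\emptyset$ have sum at most $4\tau_{\max}$. Thus (a) yields
\[
L^2\le\sum_j\tau_j^2v_j\cdot\sum_j\frac1{v_j}\le\frac{120\,\tau_{\max}N}\lambda\cdot\frac{4\Lambda L}{\nu_0}.
\]

(c) The bound $\Pi_{kj}\le(\omega\sigma_{kj})^{-2}$ and \eqref{eq:dens} give
\[
\Delta_{kj}\le\frac{4\tau_j}{\pi\sigma_{kj}^2}\le10\,\frac{\tau_j}{\sigma_{kj}}\|f_{kj}\|^2.
\]
The indices $k$ with $\sigma_{kj}>K\tau_j$ therefore contribute at most $10v_j/K\le\lambda v_j/12$ to \eqref{eq:incr}. It follows that
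\begin{equation}\label{eq:local}
\frac{\lambda v_j}4\le\sum_{k\le j:\ \sigma_{kj}\le K\tau_j}2\nu_k\Delta_{kj}.
\end{equation}
Fix an index $k$ in this sum, put $a=\E T_{kj}$, and let $h\ge K\tau_j$. If $0\le x_i-x_j\le h$, then $\E(T_{ki}-a)^2\le\sigma_{kj}^2+2(x_i-x_j)^2\le3h^2$. Chebyshev's inequality gives $\int_{a-3h}^{a+3h}\varphi_k\ge\frac23G_j(h)$. Hardy's inequality $\int_0^\infty(r^{-1}\int_0^r\phi)^2dr\le4\int_0^\infty\phi^2$ \citep[Thm.~327]{hlp}, applied to $\phi(u)=\varphi_k(a+u)+\varphi_k(a-u)$, now shows that
\[
\int_{K\tau_j}^\infty G_j(h)^2\,\frac{dh}{h^2}\le54\|\varphi_k\|^2.
\]
By \eqref{eq:local} and \eqref{eq:diss}, the left side of (c) is at most $\frac4\lambda\cdot5\cdot54\sum_k2\nu_k\|\varphi_k\|^2$. We conclude with \eqref{eq:var} and \eqref{eq:riesz}.
\end{proof}

Part (a) and the Cauchy--Schwarz inequality give $|Q_l|^2\le240\,\kappa\,2^lN/\nu_0$, which already leads to stiffness of order $p^2$. Part (c) prevents this estimate from being nearly tight across many scales, and the next lemma quantifies the gain. The integral in (c) is a one-sided potential of the type studied by \citet{hedberg}, and the gain is a self-improvement in the spirit of \citet{gehring}. No result of those papers is needed.

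\begin{lemma}\label{lem:count}
There is an absolute constant $C_0\ge4$ such that, with $B=\lceil C_0\sqrt\kappa\,\rceil$,
\[
|Q_l|\le C\Big(\frac{B\kappa N}{\nu_0}\Big)^{1/2}2^{\,l(1/2-1/B)}\qquad\text{for all }l\ge0.
\]
\end{lemma}

For almost uncorrelated variables, a different argument gives a much smaller count.

\begin{lemma}\label{lem:small}
There is an absolute constant $\varepsilon_0\in(0,8^{-5})$ such that the following holds for $0<\varepsilon\le\varepsilon_0$. If all pairwise correlations among $Y_0,\dots,Y_n$ are at most $\varepsilon$, then
\[
n+1\le2\Big(\frac{4NL}{\nu_0\tau_{\min}}\Big)^\eta,\qquad\text{where }\eta=\frac{5\log8}{\log(1/\varepsilon)}<1.
\]
\end{lemma}

Both lemmas are proved in Appendix~\ref{app:lower}. They yield the following explicit bounds.

\begin{proposition}\label{prop:lower}
Let $M$ be stable and supported on a trek with $p$ nodes. If $\kappa(M)\le\kappa$ and $|\rho_{1p\mid S}|\ge\rho>0$ for some $S$, then
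\begin{equation}\label{eq:low1}
p\le C\,\kappa^{5/4}\rho^{-2}\,m(M)^{1/2-c/\sqrt\kappa},
\end{equation}
where $c\le1/4$. If moreover $\kappa=1+\varepsilon$ with $0<\varepsilon\le\varepsilon_0$, then
\begin{equation}\label{eq:low2}
p\le C\big(m(M)/\rho^4\big)^{11/\log(1/\varepsilon)}.
\end{equation}
\end{proposition}

\begin{proof}
Lemmas~\ref{lem:noise} and~\ref{lem:scales}(b) give $N/\nu_0\le4/\rho^2$ and $L/\tau_{\min}\le1920\,\kappa\,m(M)/\rho^2$. The set $Q_l$ is empty unless $2^l\le L/\tau_{\min}$. Summing the geometric series in Lemma~\ref{lem:count} gives
\[
n+1\le C\kappa^{3/4}\rho^{-1}(L/\tau_{\min})^{1/2-1/B},
\]
which implies \eqref{eq:low1}. If $\kappa=1+\varepsilon$, the $2\times2$ principal submatrices show that all pairwise correlations among $Y_0,\dots,Y_n$ are at most $\varepsilon$. Then Lemma~\ref{lem:small} gives \eqref{eq:low2}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
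As $\varepsilon\to0$ we have $\theta(1+\varepsilon)\sim\log(1/\varepsilon)$. So there is an absolute $\varepsilon_1\in(0,\varepsilon_0]$ with $\frac1{11}\log(1/\varepsilon)\ge2+\frac1{12}\theta(1+\varepsilon)$ for all $\varepsilon\le\varepsilon_1$. For $\kappa\le1+\varepsilon_1$ the claim thus follows from \eqref{eq:low2}. For $\kappa>1+\varepsilon_1$ we have $\theta(\kappa)\le C/\sqrt\kappa$, and \eqref{eq:low1} gives $m(M)\ge c(\kappa,\rho)\,p^{2+4c/\sqrt\kappa}$.
\end{proof}

\section{A construction involving the ruler sequence}\label{sec:ruler}

Let $e(j)$ be the exponent of $2$ in the integer $j\ge1$. This is the ruler sequence $0,1,0,2,0,1,0,3,\dots$. Fix $q>4$ and put $w=2/q$ and $r=2/\sqrt q<1$. The \emph{ruler chain} is the process \eqref{eq:sde} on $1\to2\to\dots\to n$ with
\[
\tau_j=q^{e(j)}\qquad\text{and}\qquad\nu_j=1.
\]
In the coordinates of \eqref{eq:lyap}, its drift is given by $M_{j+1,j}=-M_{jj}=q^{-e(j)}$, which is the pattern of $M$ in Example~\ref{ex:three}. Strictly between two consecutive multiples of $2^h$ there are $2^{h-1-i}$ integers $j$ with $e(j)=i$, for each $i<h$. Therefore
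\begin{equation}\label{eq:length}
\sum_{a2^h<j<(a+1)2^h}q^{e(j)}\le2q^{h-1}\le q^h/2\qquad\text{for integers }a,h\ge0.
\end{equation}
The correlation matrix of the ruler chain is well conditioned uniformly in $n$.

\begin{lemma}\label{lem:ruler}
The variances $v_j^\circ$ and the correlation matrix $R^\circ$ of the ruler chain satisfy
\[
\text{\rm(a)}\ \ \tfrac16w^{e(j)}\le v^\circ_j\le8w^{e(j)},\qquad
\text{\rm(b)}\ \ \|R^\circ-I\|\le48\big((1-r)^{-2}-1\big),\qquad
\text{\rm(c)}\ \ R^\circ\succeq\frac cq\,I.
\]
\end{lemma}

\begin{proof}
Let $h=e(j)$. By \eqref{eq:length}, the $2^h$ indices $k$ with $j-2^h<k\le j$ satisfy $\E T_{kj}\le\frac32q^h$. So \eqref{eq:var} and \eqref{eq:dens} give $v_j^\circ\ge w^h/6$.

Let $e(i,j)$ be the largest value of $e$ on the integers between $i$ and $j$, inclusive. For each $h$, fewer than $2^{h+1}$ indices $k\le j$ have $e(k,j)=h$. For $i\le j$, the first bound in \eqref{eq:dens} therefore gives
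\[
0\le\Cov(Y_i,Y_j)=2\sum_{k\le i}\int f_{ki}f_{kj}\le2\sum_{h\ge e(i,j)}2^{h+1}q^{-h}\le8w^{e(i,j)}.
\]
This proves (a) and shows that $0\le R^\circ_{ij}\le48\,w^{e(i,j)-(e(i)+e(j))/2}$.

For (b), fix $i$ and put $a=e(i)$. Given $h\ge\max\{a,b\}$, at most $2^{h-b}$ indices $j\ne i$ have $e(j)=b$ and $e(i,j)=h$. There is none if $a=b=h$, because a multiple of $2^{h+1}$ lies between any two integers with exponent $h$. Since $2w=r^2$, we obtain
\[
\sum_{j\ne i}R^\circ_{ij}\,2^{(e(j)-e(i))/2}\le48\sum_{\substack{h\ge a,\ b\le h\\(h,b)\ne(a,a)}}r^{(h-a)+(h-b)}\le48\big((1-r)^{-2}-1\big).
\]
The left side is a row sum of a non-negative matrix similar to the symmetric matrix $R^\circ-I$, so (b) follows. Part (c) is proved in Appendix~\ref{app:ruler}.
\end{proof}

We now send a slow signal through the ruler chain. The signal is too weak to affect the correlations within the chain, but a slow sink recovers it.

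\begin{proposition}\label{prop:upper}
Let $q>4$, $\rho\in(0,1)$ and $\varepsilon>0$. Every trek on $p\ge3$ nodes supports a stable matrix $M$ with $m(M)\le C(q,\rho,\varepsilon)\,p^{\log_2q}$ and
\[
\left\|R-\begin{pmatrix}1&0&\rho\\0&R'&0\\\rho&0&1\end{pmatrix}\right\|\le\varepsilon,
\]
where $R'$ is a correlation matrix of size $p-2$ that satisfies the bounds {\rm(b)} and {\rm(c)} of Lemma~\ref{lem:ruler}.
\end{proposition}

\begin{proof}
Choose $H$ with $p\le2^H<2p$. On each branch, label the nodes strictly between the source and the sink by $1,\dots,n$ and give them the parameters of the ruler chain. Here $n<2^H$ depends on the branch and may be zero. Let $\gamma=1/\rho-1$, and let $A,b>0$ be constants to be chosen. Give the source $0$ and each sink $*$ the parameters
\[
\tau_0=A^2q^H,\qquad\nu_0=A2^H,\qquad\tau_*=b\tau_0,\qquad\nu_*=\frac{\gamma b}{1+b}\,\nu_0.
\]
Then $v_0=\nu_0/\tau_0=w^H/A$.

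\emph{A comparison vector.} Put $\tilde Y_0=Y_0$. At a ruler node, let $\tilde Y_j$ be the part of $Y_j$ driven by the noise of the ruler nodes. At a sink, let $\tilde Y_*$ be the stationary solution of \eqref{eq:sde} with the parent replaced by $Y_0$. The ruler parts of $\tilde Y$ are ruler chains, independent of each other and of the source and sink coordinates. By \eqref{eq:var},
\[
\Var(\tilde Y_*)=\frac{(1+\gamma)v_0}{1+b},\qquad\Cov(\tilde Y_0,\tilde Y_*)=\frac{v_0}{1+b},
\]
and two sinks also have covariance $v_0/(1+b)$.

For a directed path take $b=\gamma$, so that source and sink have correlation $\rho$. Otherwise the two sinks have correlation $\rho$, and we take $b$ so large that each has correlation at most $\varepsilon/4$ with the source. In both cases the correlation matrix $\tilde R$ of $\tilde Y$ is within $\varepsilon/2$ of a matrix of the stated form. The block $R'$ is the direct sum of the correlation matrices of the ruler chains and, if the source is interior, the matrix $(1)$.

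\emph{The error.} At a ruler node, $Y_j-\tilde Y_j=f_{1j}*Y_0$ has variance at most $v_0$. By Lemma~\ref{lem:ruler}(a), each branch satisfies
\[
\sum_{j=1}^n\frac{v_0}{v_j^\circ}\le6v_0\sum_{h=0}^{H-1}2^{H-1-h}w^{-h}\le\frac{12}{A(q-4)}.
\]
At a sink the error vanishes if $n=0$. Otherwise, with $f$ the exponential density of mean $\tau_*$,
\[
Y_*-\tilde Y_*=f*\tilde Y_n+f*(f_{1n}*Y_0-Y_0).
\]
By \eqref{eq:dens}, the first term has variance at most $n/\tau_*\le v_0/(Ab)$. By Jensen's inequality and \eqref{eq:length}, the second has variance at most
\[
\E\big(Y_0(-T_{1n})-Y_0(0)\big)^2\le2v_0\,\E T_{1n}/\tau_0\le v_0/A^2.
\]
Hence $\zeta^2=\sum_j\Var(Y_j-\tilde Y_j)/\Var(\tilde Y_j)$ tends to zero as $A\to\infty$, uniformly over all treks.

The covariance matrix of the variables $Y_j/\Var(\tilde Y_j)^{1/2}$ is within $2\zeta\|\tilde R\|^{1/2}+\zeta^2$ of $\tilde R$. For $\zeta<1$ its diagonal entries lie in $[(1-\zeta)^2,(1+\zeta)^2]$. Since $\|\tilde R\|\le C(q)$, we can choose $A=A(q,\rho,\varepsilon)$ with $\|R-\tilde R\|\le\varepsilon/2$ and $\min\{1,b\}A^2\ge1$. All time constants then lie between $1$ and $\max\{1,b\}A^2q^H$, and $q^H\le(2p)^{\log_2q}$.
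\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
We first choose $q$ so that $\cond(R')\le(1+\kappa)/2$ and $\log_2q\le2+c_2\theta(\kappa)$. For $4<q\le5$, bounds (b) and (c) give $\cond(R')\le C(q-4)^{-2}$. Thus, for $\kappa$ above an absolute constant $\kappa_0$, we may take $q=4+C/\sqrt\kappa$ with a suitable $C$ and use $\theta(\kappa)\ge2/\sqrt\kappa$. For $\kappa\le\kappa_0$, put $a=\min\{\kappa-1,1\}$ and $q=C/a^2$, with $C$ so large that (b) gives $\|R'-I\|\le a/10$. Then $\cond(R')\le1+a/2$. Also $\log_2q\le c_2\theta(\kappa)$ for a large absolute $c_2$, because $\theta(\kappa)\ge\max\{\theta(\kappa_0),\log(1/a)\}$.

Now apply Proposition~\ref{prop:upper} with $(1+\rho)/2$ in place of $\rho$. The block matrix there has its eigenvalues in a compact subinterval of $(0,\infty)$ that depends only on $\kappa$ and $\rho$. Its partial correlation between $1$ and $p$ equals $(1+\rho)/2$ for every $S$. Its non-sink block is $R'$ or $(1)\oplus R'$, and both have condition number $\cond(R')$. A perturbation of sufficiently small norm $\varepsilon$ changes the eigenvalues and the inverse of every principal submatrix by at most $C(\kappa,\rho)\varepsilon$. So a small enough $\varepsilon=\varepsilon(\kappa,\rho)$ gives all the claims.
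\end{proof}

\appendix
\section{Deferred proofs}

\subsection{Proofs for Section~\ref{sec:lower}}\label{app:lower}

For Lemma~\ref{lem:count}, we follow the Hellinger affinity of two measures on the nodes through finer and finer partitions. If the lemma failed, the affinity would halve every $B$ scales and end up below its value on the partition into single nodes.

\begin{proof}[Proof of Lemma~\ref{lem:count}]
Take $C_0\ge40000$, so that $2^B\ge K$. A further condition on $C_0$ appears at the end. Put
\[
z_l=|Q_l|\sqrt{t_l},\qquad\cW_r=\{rB,\dots,(r+1)B-1\},\qquad Z_r=\sum_{l\in\cW_r}z_l.
\]
Let $Z=\max_{r\ge0}2^rZ_r$, and let the maximum be attained at $r=s$. We will show that
\begin{equation}\label{eq:Z}
Z\le4A_0,\qquad\text{where }A_0=(120\,B\kappa LN/\nu_0)^{1/2}.
\end{equation}
This suffices, because $|Q_l|\le2^{-\lfloor l/B\rfloor}Z/\sqrt{t_l}\le2(Z/\sqrt L)\,2^{l(1/2-1/B)}$. Suppose that \eqref{eq:Z} fails, and put $E_r=2^{-r}Z/4$.

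\emph{Occupied intervals.} Divide $(0,L]$ into $2^k$ left-open intervals of length $t_k$, and let $n_k$ be the number of them that contain a point $x_j$. Assign to node $j$ the segment $(x_j-\tau_j,x_j]$. An occupied interval either contains an endpoint of a segment longer than $t_k$, or is covered by segments of length at most $t_k$. Hence $n_k\le2\sum_{l<k}|Q_l|+\sum_{l\ge k}|Q_l|t_l/t_k$, and so
\[
n_k\sqrt{t_k}\le2\sum_l2^{-|k-l|/2}z_l.
\]
For $l\in\cW_{r'}$ we have $\sum_{k\in\cW_r}2^{-|k-l|/2}\le24\cdot4^{-|r-r'|}$, since $B\ge4$. Together with $Z_{r'}\le2^{|r-r'|}2^{-r}Z$, this gives
\begin{equation}\label{eq:occupied}
\sum_{k\in\cW_r}n_k\sqrt{t_k}\le144\cdot2^{-r}Z=576\,E_r.
\end{equation}

\emph{Partitions.} Let $Q=\bigcup_{l\in\cW_s}Q_l$, and define measures on $Q$ by $\alpha_j=\tau_jv_j$ and $\beta_j=1/v_j$. For a partition $\cP$ of $Q$ into blocks of consecutive elements of $Q$, put $\Phi(\cP)=\sum_{J\in\cP}\sqrt{\alpha(J)\beta(J)}$. By the Cauchy--Schwarz inequality,
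\begin{equation}\label{eq:floor}
\Phi(\cP)\ge\sum_{j\in Q}\sqrt{\tau_j}\ge Z_s/\sqrt2=2^{-s}Z/\sqrt2.
\end{equation}
We construct partitions $\cP_r$, $0\le r\le\max\{s-1,0\}$, with
\begin{equation}\label{eq:induct}
\Phi(\cP_r)\le E_r\qquad\text{and}\qquad|\cP_r|\sqrt{t_{rB}}\le8E_r.
\end{equation}
The last of them contradicts \eqref{eq:floor}. The partition $\cP_0=\{Q\}$ satisfies \eqref{eq:induct}, since $\Phi(\cP_0)\le A_0$ by Lemma~\ref{lem:scales}(a), and $\sqrt L\le A_0<E_0$.

Suppose that $\cP_r$ is given and $r\le s-2$. Write $E=E_r$ and $u=\sqrt{t_{(r+1)B}}$. Every $j\in Q$ satisfies $K\tau_j\le2^Bt_{sB}\le u^2$. For $j\in J\in\cP_r$, set
\[
\psi_J=\sqrt{\beta(J)/\alpha(J)},\qquad\tilde\alpha_j=\psi_J\alpha_j,\qquad\tilde\beta_j=\beta_j/\psi_J.
\]
Both $\tilde\alpha$ and $\tilde\beta$ have total mass $\Phi(\cP_r)\le E$. Cut each $J$, from left to right, into maximal pieces that are singletons or have $\tilde\beta$-mass at most $u$. These pieces form $\cP_{r+1}$. Two consecutive pieces of $J$ have total $\tilde\beta$-mass greater than $u$, so $|\cP_{r+1}|\le|\cP_r|+2E/u$. Thus $|\cP_{r+1}|u\le2^{-B/2}\cdot8E+2E\le8E_{r+1}$.

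\emph{Halving the affinity.} It remains to exclude $\Phi(\cP_{r+1})>E/2$. Assume this inequality, and put $\mu(I)=\min\{\tilde\alpha(I),\tilde\beta(I)\}$ for $I\in\cP_{r+1}$. Then $\mu(I)\le u$, where for a singleton we use $\tilde\alpha_j\tilde\beta_j=\tau_j\le u^2$. Since $\alpha(I)\beta(I)\le\mu(I)(\tilde\alpha(I)+\tilde\beta(I))$, the Cauchy--Schwarz inequality gives
\[
\sum_I\mu(I)\ge\frac{(E/2)^2}{2E}=\frac E8.
\]

Let $b_k=n_k+|\cP_r|$. By \eqref{eq:occupied} and \eqref{eq:induct}, $\sum_{k\in\cW_r}b_k\sqrt{t_k}\le625E$. So at least $B/2$ indices $k\in\cW_r$ satisfy
\begin{equation}\label{eq:good}
b_k\sqrt{t_k}\le1250E/B.
\end{equation}
Fix such a $k$, and note that $b_ku\le E/32$. Discard the pieces whose points $x_j$ do not all lie in one of the intervals of length $t_k$. There are fewer than $n_k$ of them. Group the remaining pieces according to their interval and their block in $\cP_r$. Both classifications respect the order of the nodes, so there are at most $b_k$ groups. If $\Omega$ denotes the total $\mu$-mass of a group, then
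\[
\sum_{\text{groups}}(\Omega-u)_+\ge E/8-2b_ku\ge E/16.
\]

We apply Lemma~\ref{lem:scales}(c) with $g_j=\beta_j/\sqrt{\psi_J}$ for $j\in J\in\cP_r$ and $g_j=0$ outside $Q$. This vector does not depend on $k$, and $\sum_jg_j^2v_j=\tilde\beta(Q)\le E$. Let $I_1,\dots,I_d$ be the pieces of one group, in order, and let $h\ge t_k$. For $j\in I_a$, the sum $G_j(h)$ includes all nodes in later pieces of the group. The contribution of the group to $\sum_{j\in Q}\alpha_jG_j(h)^2$ is therefore at least
\[
\sum_{a=1}^d\mu(I_a)\Big(\sum_{a'>a}\mu(I_{a'})\Big)^2\ge\int_0^\Omega(\Omega-y-u)_+^2\,dy=\frac{(\Omega-u)_+^3}3.
\]
H\"older's inequality now gives $\sum_{j\in Q}\alpha_jG_j(h)^2\ge(E/16)^3/(3b_k^2)$.

Integrate this bound against $dh/h^2$ over $[t_k,2t_k)$, and sum over the indices $k$ that satisfy \eqref{eq:good}. These intervals are disjoint, and they lie in $[K\tau_j,\infty)$ for all $j\in Q$. Comparison with Lemma~\ref{lem:scales}(c), summed over the $B$ indices $l\in\cW_s$, yields
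\[
\frac B2\cdot\frac{(E/16)^3}{6\,(1250E/B)^2}\le1080\,B\kappa E.
\]
This says that $B^2\le C\kappa$ with a constant $C$ independent of $C_0$, which is false when $C_0$ is large enough. The induction is complete, and \eqref{eq:Z} follows.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:small}]
We first record two lower bounds. For $u\ge0$ we have $f_{ki}(t+u)\ge e^{-u/\tau_i}f_{ki}(t)$, because this holds for $f_{ii}$ and is preserved by convolution with a density. Hence $\Cov(Y_i(0),Y_i(u))\ge v_ie^{-|u|/\tau_i}$ for all $u$. For $i<j$, the variable $Y_j(0)$ is the sum of $\int f_{i+1,j}(u)Y_i(-u)\,du$ and a term independent of the process $Y_i$. With $T,T'$ independent copies of $T_{i+1,j}$, we obtain
\begin{align}
\Cov(Y_i,Y_j)&\ge v_i\,\E e^{-T/\tau_i}=v_i\prod_{l=i+1}^j\frac1{1+\tau_l/\tau_i},\label{eq:covlow}\\
v_j&\ge v_i\,\E e^{-|T-T'|/\tau_i}=2\tau_iv_i\|f_{ij}\|^2\ge\frac{\tau_iv_i}{4(\tau_i+\dots+\tau_j)}.\label{eq:varlow}
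\end{align}
The equality in \eqref{eq:varlow} holds because $e^{-|u|/\tau_i}/(2\tau_i)$ is the density of the difference of two independent copies of $T_i$. The final bound on $v_j$ also holds trivially for $j=i$.

Put $\delta=\varepsilon^{1/5}$, so that $\delta^\eta=1/8$. For a set $J$ of consecutive nodes, define
\[
a(J)=\max_{j\in J}\tau_jv_j,\qquad b(J)=\min_{j\in J}v_j,\qquad H(J)=a(J)/b(J).
\]
Then $H(J)$ is non-decreasing in $J$, and $\tau_j\le H(J)$ for $j\in J$. We prove by induction on $|J|$ that
\begin{equation}\label{eq:kraft}
\sum_{j\in J}\tau_j^\eta\le2H(J)^\eta.
\end{equation}
This is clear for a single node. For larger $J$, omit the argument $J$ from $a,b,H$. Removing an end node and using the induction hypothesis gives the weaker bound $\sum_J\tau_j^\eta\le3H^\eta$. Put $t=\delta^3H$, and call a node slow if $\tau_j>t$. The time constants of the other nodes in $J$ have sum at most $3H^\eta t^{1-\eta}=1536\,t$.

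Suppose that $i<j$ are slow nodes in $J$ with no slow node between them. Then $\tau_j/\tau_i\le\delta^{-3}$ and $v_i/v_j\ge bt/a=\delta^3$. By \eqref{eq:covlow}, their correlation is at least $\frac12e^{-1536}\delta^{9/2}$. This exceeds $\varepsilon=\delta^5$ if $\varepsilon_0$ is small. So $J$ has at most one slow node, and the other nodes form at most two runs.

Split each run just before its first node $i$ with $\tau_iv_i>\delta a$, leaving the second part empty if there is no such node. All nodes in the first part satisfy $\tau_jv_j\le\delta a$. By \eqref{eq:varlow}, all nodes in the second part satisfy
\[
v_j\ge\frac{\delta a}{6144\,t}=\frac b{6144\,\delta^2}\ge\frac b\delta,
\]
again for small $\varepsilon_0$. We obtain at most four non-empty parts $J'$, each with $H(J')\le\delta H$. In particular, they are proper subsets of $J$. The induction hypothesis gives $\sum_J\tau_j^\eta\le H^\eta+4\cdot2\,\delta^\eta H^\eta=2H^\eta$, which proves \eqref{eq:kraft}.

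Finally, \eqref{eq:var} and \eqref{eq:dens} show that $\tau_jv_j\le N$ and $v_j\ge\nu_0/(4L)$ for all $j$. Hence $H(\{0,\dots,n\})\le4NL/\nu_0$, and the lemma follows from \eqref{eq:kraft}.
\end{proof}

\subsection{Proofs for Section~\ref{sec:ruler}}\label{app:ruler}

It remains to bound the smallest eigenvalue of $R^\circ$. The bound must not deteriorate as $q\downarrow4$, since otherwise we would lose the order $1/\sqrt\kappa$ in Theorem~\ref{thm:main}(ii).

\begin{proof}[Proof of Lemma~\ref{lem:ruler}(c)]
A shorter ruler chain is a marginal of a longer one, so we may assume $n=2^H-1$. Fix $g\in\R^n$ and let $V=\Var(\sum_jg_jY_j)$. For $1\le k\le2^H$ and $s>0$, put
\[
F_k=\sum_{j\ge k}g_j,\qquad
\Psi_k(s)=\int_0^\infty e^{-su}\varphi_k(u)\,du=\sum_{j\ge k}g_j\prod_{l=k}^j\frac1{1+s\tau_l}.
\]
Both vanish for $k=2^H$. Hilbert's inequality states that $\int_0^\infty\!\int_0^\infty\frac{\phi(u)\phi(u')}{u+u'}\,du\,du'\le\pi\|\phi\|^2$ \citep[Thm.~316]{hlp}. Together with \eqref{eq:var}, it gives
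\begin{equation}\label{eq:laplace}
\int_0^\infty\sum_k\Psi_k(s)^2\,ds\le\frac\pi2V.
\end{equation}
Moreover, $(1+s\tau_k)\Psi_k=g_k+\Psi_{k+1}$ for $k\le n$, so
\begin{equation}\label{eq:recur}
(\Psi_{k+1}-F_{k+1})-(\Psi_k-F_k)=s\tau_k\Psi_k.
\end{equation}

Fix $\xi\in[\frac1{10},\frac15]$. For a dyadic set $I=\{i2^h+1,\dots,(i+1)2^h\}\subseteq\{1,\dots,2^H\}$ of level $h=h(I)$, let $\bar F_I$ be the mean of $F$ on $I$, and define
\[
d(I)=\max_{k\in I}|F_k-\bar F_I|,\qquad
a(I)=\Big(2^{-h}\sum_{k\in I}\Psi_k(\xi q^{-h})^2\Big)^{1/2}.
\]
Let $h\ge1$, and evaluate $\Psi$ at $s=\xi q^{-h}$. Let $o(I)$ be the difference between the largest and the smallest value of $\Psi-F$ on $I$. By \eqref{eq:recur} and \eqref{eq:length}, $o(I)\le\frac1{10}\max_I|\Psi|$. Comparing $\Psi$ with its mean on $I$ gives $\max_I|\Psi|\le a(I)+d(I)+o(I)$. Hence $o(I)\le(a(I)+d(I))/9$.

If $I'$ is one of the two halves of $I$, the means of $\Psi$ on $I'$ and $I$ differ by at most $a(I)$. Therefore $|\bar F_{I'}-\bar F_I|\le a(I)+o(I)$, and $d(I)\le\max_{I'}d(I')+a(I)+o(I)$. Substituting the bound on $o(I)$ gives
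\begin{equation}\label{eq:tree}
d(I)\le\tfrac98\max_{I'}d(I')+\tfrac54a(I).
\end{equation}

Use the norm $\|d\|_w^2=\sum_Iw^{h(I)}d(I)^2$, where the sum runs over the dyadic sets of level at least one. Since $d$ vanishes on singletons, the function $I\mapsto\max_{I'}d(I')$ has norm at most $\sqrt w\,\|d\|_w$. As $w<\frac12$, we have $\frac98\sqrt w<\frac45$, so \eqref{eq:tree} implies
\[
\|d\|_w^2\le40\|a\|_w^2=40\sum_{h=1}^Hq^{-h}\sum_k\Psi_k(\xi q^{-h})^2.
\]
The left side does not depend on $\xi$, and the intervals $q^{-h}[\frac1{10},\frac15]$ are disjoint. Averaging over $\xi$ and using \eqref{eq:laplace}, we find $\|d\|_w^2\le200\pi V$.

For $j\le n$, the indices $j$ and $j+1$ lie in a common dyadic set $I_j$ of level $e(j)+1$, and the sets $I_j$ are distinct. Thus $|g_j|=|F_j-F_{j+1}|\le2d(I_j)$, and Lemma~\ref{lem:ruler}(a) gives
\[
\sum_jg_j^2v_j^\circ\le\frac{32}w\|d\|_w^2\le3200\,\pi q\,V.
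\]
This is the claim, with $c=1/(3200\pi)$.
\end{proof}

\end{document}
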